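# A Cramér–Rao Condition for Global Convergence of Gauss-Newton Continuation in Planar Pose Graph Optimization with Unwrapped Angles

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study planar pose graph optimization with Gaussian noise, known angle wraparounds, and measurement covariances of bounded anisotropy. Let $m$ be the number of measurements. Let $\nu$ be the largest position error predicted by the Cramér–Rao bound, divided by the ratio of translation noise to orientation noise. We prove that on every connected graph, if $\nu$ is smaller than $m^{-1/4}$ by a polylogarithmic factor, a Gauss-Newton continuation method converges with high probability to the unique global maximum likelihood estimate. It needs no initial guess and uses logarithmically many iterations. The logarithms involve $m$ and the size of the map relative to the translation noise. The exponent $1/4$ is optimal in the worst case over graphs: unless NP = RP, no polynomial-time algorithm finds the optimum under the weaker condition $\nu\le m^{-1/4+\varepsilon}$, for the same Gaussian model. The convergence theorem also covers instances on which the standard semidefinite relaxations are not tight.**

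## I. Introduction

In pose graph optimization, the poses of a robot are estimated from noisy measurements of relative poses. The maximum likelihood problem is non-convex, and it is usually attacked with the Gauss-Newton method. Carlone [1] asked why this works so often, which features of an instance decide whether it works, and what can be done to reach the global minimum.

**Related work.** The analysis in [1] identifies three factors: the ratio of orientation to translation accuracy, the inter-nodal distances, and the connectivity. It gives a convergence radius, provided that the accuracy ratio exceeds the inter-nodal distance multiplied by a spectral quantity of the graph. It also proposes a continuation scheme that extends the orientation-first approximation of [2], but does not prove that the scheme reaches the optimum. Khosoussi et al. [3] combine Gauss-Newton steps with exact minimization over the positions.

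Later guarantees of global optimality mostly rest on semidefinite relaxations of a chordal cost with isotropic weights [4], [5]. Explicit bounds in terms of spectral gaps are known for spectral initialization [6] and for orthogonal synchronization [7]. Ding et al. [8] recently gave an a priori noise bound of this kind for planar pose graphs, proved through the dual certificate of the relaxation. Holmes et al. [9] show that anisotropic weights can destroy tightness, and relate the certificate to posterior uncertainty. Near-optimal guarantees under Gaussian noise are known for phase synchronization on the complete graph [10]. Cramér–Rao bounds for pose graphs are studied in [11] as measures of accuracy.

**Contribution.** We show that the Cramér–Rao bound also controls computation. In the planar model of Section II, the three factors of [1] combine into one number $\nu$.

- If $\nu\le c\,m^{-1/4}T^{-3/2}$, where $T$ is a logarithmic size parameter, a version of the continuation scheme converges to the global optimum with high probability (Theorem 2). One Gauss-Newton step per doubling of the continuation parameter is enough. The graph, the trajectory and the accuracy ratio are otherwise unrestricted.
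- Unless NP = RP, no polynomial-time algorithm has such a guarantee on all graphs with a smaller exponent than $1/4$ (Theorem 3).

The first proof uses no dual certificate. It excludes distant minima by chaining with covers in the maximum norm, a technique we take from Rudelson and Vershynin [12]. The second proof starts from the second-order bias of nonlinear least squares [13], which does not average out in the presence of many nuisance parameters [14]. We use that bias to drive a linkage that encodes graph colouring, in the spirit of [15].

**Remark.** As in [1], the multiples of $2\pi$ in the orientation measurements are assumed known; see [16] for their estimation. Iteration counts refer to exact arithmetic. We do not compute the constant $c$, so we make no claim about particular benchmark datasets.

**Notation and Preliminaries.** The pose graph is a connected directed graph with nodes $0,\dots,n$ and $m\ge2$ edges. We identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $v=(a,u)\in\mathbb C^{n+1}\times\mathbb R^{n+1}$ we set
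$$|v|=\max_i|a_i|+\max_i|u_i|.$$
The number of balls of radius $\varepsilon$ needed to cover a set $S$ is $\mathcal N(S,\varepsilon)$. For sets of configurations or increments, the balls are taken in $|\cdot|$. Unless stated otherwise, $C$ denotes constants that depend only on the anisotropy $\kappa$ defined below, and $O(t)$ denotes a vector of norm at most $Ct$.

## II. Problem Formulation

A configuration $x=(p,\theta)$ consists of positions $p_i\in\mathbb C$ and unwrapped orientations $\theta_i\in\mathbb R$. The relative pose on the edge $(i,j)$ is
$$g_{ij}(x)=(\Delta_{ij}(x),\ \theta_j-\theta_i),\qquad \Delta_{ij}(x)=e^{-\iota\theta_i}(p_j-p_i).$$
For an unknown true configuration $x^\circ=(p^\circ,\theta^\circ)$ we observe
$$(\bar\Delta_{ij},\bar\delta_{ij})=g_{ij}(x^\circ)+\epsilon_{ij}.\tag{1}$$
The noises are independent centred Gaussian vectors with known information matrices $\Omega_{ij}$. We assume that
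$$\omega_{ij}^2\,\mathrm{diag}(1,1,w^2)\preceq\Omega_{ij}\preceq\kappa^2\omega_{ij}^2\,\mathrm{diag}(1,1,w^2)\tag{2}$$
for a length $w>0$, a number $\kappa\ge1$, and arbitrary weights $\omega_{ij}>0$. The *spherical model* of [1] is the case $\kappa=1$, $\omega_{ij}=w_\Delta$, $w=w_\delta/w_\Delta$.

For a scale $s\in(0,1]$, define
$$f_s(x)=\sum_{(i,j)}\big\|\Omega_{ij}^{1/2}\big[(s\bar\Delta_{ij},\bar\delta_{ij})-g_{ij}(x)\big]\big\|^2.\tag{3}$$
The maximum likelihood estimate minimizes $f=f_1$. To remove rigid motions, fix any probability vector $\mu$ and work in the linear space
$$\mathcal X=\{x:\ p_0=0,\ \mu^\top\theta=0\}.$$
The usual *anchored frame* has $\mu_0=1$.

Let $\Sigma_i$ be the $2\times2$ block for $p_i$ in the inverse Fisher information on $\mathcal X$ at $x^\circ$. Let $d$ be a known upper bound on the distances $|p_i^\circ-p_j^\circ|$, and put $\bar\omega=\max\omega_{ij}$. Our two parameters are
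$$\nu=\frac1w\max_i\sqrt{\operatorname{tr}\Sigma_i},\qquad T=\big\lceil\log_2\big(m(2+\bar\omega d)\big)\big\rceil.\tag{4}$$

**Algorithm 1 (Gauss-Newton continuation).** Start from $p=0$ and from the minimizer $\hat\theta$ of $\sum\omega_{ij}^2(\theta_j-\theta_i-\bar\delta_{ij})^2$. For $k=0,1,2,\dots$:

1. Set $s=\min(1,2^{k-T})$. If $1\le k\le T$, double $p$.
2. Compute the Gauss-Newton step for (3) at $(p,\theta)$, and add its orientation part to $\theta$.
3. Replace $p$ by the minimizer of $f_s(\cdot,\theta)$, and call the result $x^{(k)}$.

Steps 2 and 3 are sparse linear least squares problems, as in [3]. Changing $\mu$ moves the iterates only by rigid motions, so $\nu$ may be evaluated with the most favourable $\mu$.

In the spherical model, $\min_pf_s(p,\theta)$ is the continuation cost of [1] with translation weight $sw_\Delta$. Algorithm 1 differs from the scheme proposed there in three respects. Its schedule is geometric, it takes one step per scale, and it linearizes the residuals in the local frames.

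## III. Convergence Analysis

We use two standard facts: the dual Sudakov inequality, and Dudley's bound combined with Gaussian concentration.

**Theorem 1 ([17, Sec. 3.3], [18, Sec. 8.1]).** *Let $g$ be a standard Gaussian vector in $\mathbb R^q$.*

*(i) For any norm $\|\cdot\|_*$, the Euclidean unit ball can be covered by $\exp(C(\mathbb E\|g\|_*)^2/\varepsilon^2)$ balls of radius $\varepsilon$ in that norm.*

*(ii) If $S$ lies in the centred Euclidean ball of radius $M$ and $t\ge1$, then with probability at least $1-2e^{-t^2}$,*
$$\sup_{b\in S}|\langle g,b\rangle|\le C\int_0^M\sqrt{\log\mathcal N(S,\varepsilon)}\,d\varepsilon+CMt.$$

Choose the unit of length so that $w=1$. Let $h(x)\in\mathbb R^{3m}$ stack the vectors $\Omega_{ij}^{1/2}g_{ij}(x)$. For an increment $v=(a,u)\in\mathcal X$, define the exponential update
$$x\oplus v=\big(p_i+e^{\iota\theta_i}\varphi(u_i)a_i,\ \theta_i+u_i\big)_i,\qquad \varphi(u)=\int_0^1e^{\iota\tau u}\,d\tau.$$
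It satisfies $|x\oplus v-x|\le|v|$. The derivative of $\tau\mapsto h(x\oplus\tau v)$ is $J_{x\oplus\tau v}v$, where $J_x$ is the injective linear map with blocks
$$(J_xv)_{ij}=\Omega_{ij}^{1/2}\big(e^{\iota(\theta_j-\theta_i)}a_j-a_i-\iota u_i\Delta_{ij}(x),\ u_j-u_i\big).\tag{5}$$
Let $P_x$ be the orthogonal projector onto the range of $J_x$, and let $P_x^\perp=I-P_x$. The curvature of the model is
$$K_x(v,v')=P_x^\perp\,\tfrac{d}{d\tau}J_{x\oplus\tau v}v'\big|_{\tau=0}.$$
In these coordinates the Fisher information is $J_{x^\circ}^\top J_{x^\circ}$. Hence
$$\max_i|a_i|\le\nu\|J_{x^\circ}v\|\qquad(v\in\mathcal X),\tag{6}$$
and the best constant in (6) is at least $\nu/\sqrt2$.

Our hypothesis is
$$\nu\le c\,m^{-1/4}T^{-3/2}.\tag{7}$$
The constant $c=c(\kappa)$ is chosen sufficiently small at the end, and the constants $C$ do not depend on it. We use $\nu$ only through (6), which remains true when $\nu$ is increased. We may therefore assume equality in (7). Put
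$$B=m^{1/4}T^{3/2}=c/\nu,\qquad r=c^{1/3}/\nu,\qquad \psi=m^{1/4}/\nu.\tag{8}$$
The following relations will be used repeatedly:
$$\sqrt{mT}\le c\psi,\quad \nu\sqrt T\,\psi\le B,\quad \nu T^{3/2}\le c,\quad B=c^{2/3}r,\quad r\le c^{1/3}\psi.\tag{9}$$

At scale $s$, let $z_s=(sp^\circ,\theta^\circ)$. Then
$$f_s(x)=\|y_s-h(x)\|^2,\qquad y_s=h(z_s)+\eta_s,\qquad \eta_s=L_s\eta_1.\tag{10}$$
Here $\eta_1$ is standard Gaussian, and $L_s$ is block diagonal with blocks $\Omega_{ij}^{1/2}\mathrm{diag}(s,s,1)\Omega_{ij}^{-1/2}$. By (2), $\|L_s\|\le\kappa\max(1,s)$. We split the noise into tangent and normal parts:
$$\eta_s=J_{z_s}\xi_s+\zeta_s,\qquad \zeta_s=P_{z_s}^\perp\eta_s.$$

The argument has the following parts:

- Lemmas 1 and 2 describe the geometry of $h$.
- Lemma 3 bounds the covering numbers of its sublevel sets, including their parts far from the truth.
- Lemma 4 gives uniform estimates for the noise.
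- Lemma 5 analyses one iteration.
- Theorem 2 proves global convergence, and Theorem 3 shows that its exponent is optimal.

**Lemma 1.** *The following hold for all configurations and increments.*

*(a) $\|(J_x-J_{x'})v\|\le C|v|\,\|h(x)-h(x')\|$.*

*(b) $J_{x\oplus\tau v}v=J_xv+O(|v|\,\|J_xv\|)$ for $0\le\tau\le1$. Hence $h(x\oplus v)=h(x)+J_xv+O(|v|\,\|J_xv\|)$.*

*(c) If $\max_i|\theta_i-\theta_i'|\le1$, then $x'=x\oplus v$ for an increment with $|v|\le2|x-x'|$ and $\|J_xv\|\le C(1+|v|)\|h(x')-h(x)\|$.*

*(d) There are invertible linear maps $U_{x,x'}$ and $G_{x,x'}$ such that*
$$J_xU_{x,x'}=G_{x,x'}J_{x'},\quad |U_{x,x'}v-v|\le|x-x'|\,|v|,\quad \|G_{x,x'}-I\|\le C|x-x'|.$$
*They satisfy $U_{x,x'}U_{x',x''}=U_{x,x''}$, and likewise for $G$. Moreover $\|P_x-P_{x'}\|\le C|x-x'|$.*

*(e) $K_x$ is symmetric and bilinear, and $\|K_x(v,v')\|\le C|v'|\,\|J_xv\|$.*

*Proof.* See Appendix I. □

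For a function $q$ on the nodes, let $E(q)^2=\sum\omega_{ij}^2|q_j-q_i|^2$. By (2),
$$E(\theta-\theta')\le\|h(x)-h(x')\|,\qquad |E(p)-E(p')|\le\|h(x)-h(x')\|.\tag{11}$$
Call a configuration $z$ *stiff* if $|v|\le C_1\nu\|J_zv\|$ for all $v\in\mathcal X$.

**Lemma 2.** *There are constants $C_1$ and $0<\rho\le1$, depending only on $\kappa$, with the following properties.*

*(a) If $q_0=0$ or $\mu^\top q=0$, then $\max_i|q_i|\le C\nu E(q)$.*

*(b) If $|x-z_s|\le\rho$ for some $s\in(0,1]$, then $\|G_{x,z_s}-I\|\le1/2$ and $x$ is stiff.*

*(c) If $z$ is stiff and $t=\|h(x)-h(z)\|\le\rho/\nu$, then $x=z\oplus v$ with*
$$\|J_zv\|\le Ct,\qquad |v|\le C\nu t,\qquad \|P_z^\perp(h(x)-h(z))\|\le C\nu t^2.$$

*Proof.* (a) If $q_0=0$, apply (6) with $a_i=e^{-\iota\theta_i^\circ}q_i$ and $u=0$. If $\mu^\top q=0$, apply this to $q-q_0$ and use $|q_i|\le\max_j|q_i-q_j|$.

(b) By (5) and (2), $\|J_{x^\circ}(a,su)\|\le\kappa\|J_{z_s}(a,u)\|$. Thus (6) bounds $a$. Part (a) bounds $u$, since $E(u)\le\|J_{z_s}v\|$. Together these give $|v|\le C\nu\|J_{z_s}v\|$. For small $\rho$, Lemma 1(d) transfers this inequality to $x$ with the loss of a factor 4.

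(c) By (a) and (11), the orientations of $x$ and $z$ differ by at most $C\nu t\le1$. Lemma 1(c) and stiffness give $\|J_zv\|\le Ct+C\nu t\|J_zv\|$. For small $\rho$, the last term is absorbed on the left. Stiffness and Lemma 1(b) give the other two bounds. □

The noise has norm of order $\sqrt m$, which can be far larger than the radius $\rho/\nu$ in Lemma 2(c). The next lemma covers that larger range.

**Lemma 3.** *Let $z$ be stiff, with $\|h(z)-h(z_s)\|\le\psi$ for some $s$. For $1/\nu\le t\le\psi$ and $0<\varepsilon\le1$, the set $\mathcal K(z,t)=\{x:\|h(x)-h(z)\|\le t\}$ satisfies*
$$\log\mathcal N(\mathcal K(z,t),\varepsilon)\le C\nu^2t^2\,T(T+\varepsilon^{-2}).$$

*Proof.* See Appendix II. □

Define $\mathcal U_s=\{x\in\mathcal K(z_s,\psi):|x-z_s|\le\rho\}$ and $z^\sharp=x^\circ\oplus\xi_1$.

**Lemma 4.** *With probability at least $1-4^{-T}$, the following hold for all $s\in\{2^{-T},\dots,\frac12,1\}$.*

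*(a) $\|\eta_s\|\le Cc\psi$, $\ |\xi_s|\le C\nu\sqrt T$, and $\max_i|\hat\theta_i-\theta_i^\circ|\le C\nu\sqrt T$.*

*(b) $\|P_x\zeta_s\|\le CB$ for all $x\in\mathcal U_s$.*

*(c) $|\langle\zeta_s,K_x(v,v')\rangle|\le Cc\,\|J_xv\|\,\|J_xv'\|$ for all $x\in\mathcal U_s$ and all $v,v'$.*

*(d) $|\langle\zeta_1,P_{z^\sharp}^\perp(h(x)-h(z^\sharp))\rangle|\le Cc\,(t^2+\nu^{-2})$ whenever $t=\|h(x)-h(z^\sharp)\|\le\psi$.*

*Proof.* See Appendix II. □

From now on we work on this event. Call an increment $\chi$ *admissible* at scale $s$ if
$$|\chi|\le C_2\nu\sqrt T,\qquad \|J_{z_s}\chi\|\le C_2c\psi.$$
Here $C_2$ is fixed and large in terms of $\kappa$ and the constants in Lemma 4(a). In particular $\xi_s$ is admissible. Let
$$\mathcal W_s(\chi)=\{x:\ \|h(x)-h(z_s)-J_{z_s}\chi\|\le r\}.$$

We also record the effect of Step 3. For fixed orientations, $h$ is affine in $p$, and its directions lie in the range of the Jacobian. If Step 3 produces $x^+$, then every $\tilde x$ with the same orientations therefore satisfies
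$$\|h(x^+)-h(\tilde x)\|\le\|P_{\tilde x}(y_s-h(\tilde x))\|.\tag{12}$$

**Lemma 5.** *Let $\chi$ be admissible at scale $s$, and let $x\in\mathcal W_s(\chi)$.*

*(a) $|x-z_s|\le Cc^{1/3}$ and $\|h(x)-h(z_s)\|\le Cc^{1/3}\psi$. In particular $x\in\mathcal U_s$.*

*(b) Steps 2 and 3 take $x$ to a point $x^+$ with $\|h(x^+)-h(z_s)-J_{z_s}\xi_s\|\le Cc^{1/3}r$.*

*Proof.* Drop the subscript $s$, and write $J=J_z$ and $r'=c^{1/3}r$. Note that $B\le r'$ and $\nu r^2=r'$.

(a) The point $z'=z\oplus\chi$ is within $Cc$ of $z$, so it is stiff. By Lemma 1(b) and (9), $h(z')=h(z)+J\chi+O(B)$. Hence $\|h(x)-h(z')\|\le Cr$, and Lemma 2(c) gives $|x-z'|\le Cc^{1/3}$. The second bound follows from the triangle inequality and (9).

(b) Put $\delta=\xi-\chi$ and $b=h(z)+J\chi-h(x)$. Then
$$y-h(x)=\zeta+J\delta+b,\qquad \|b\|\le r.$$
We treat the three terms separately.

- Lemma 4(b) gives $P_x\zeta=O(B)$.
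- Lemma 1(a) gives $J_{x'}\delta=J\delta+O(B)$ at every $x'\in\mathcal U$.
- Since $b=h(z')-h(x)+O(B)$, Lemma 2(c) at the stiff point $x$ gives $P_x^\perp b=O(r')$.

The Gauss-Newton step $v$ solves $J_xv=P_x(y-h(x))$. Thus $v'=v-\delta$ satisfies $J_xv'=b+O(r')$, and $|v'|\le C\nu r$.

Set $x'=x\oplus v'$ and $\tilde x=x'\oplus\delta$. Lemma 1(b) gives $h(x')=h(z)+J\chi+O(r')$, so $x'\in\mathcal U$ by (a). A second application, in which $|\delta|\,\|J_{x'}\delta\|\le CB$, gives
$$h(\tilde x)=h(z)+J\xi+O(r').$$
Hence $\tilde x\in\mathcal W(\xi)\subset\mathcal U$ and $y-h(\tilde x)=\zeta+O(r')$. Orientations add under $\oplus$, so $\tilde x$ and $x^+$ have the same orientations. Now (12) and Lemma 4(b) give $h(x^+)=h(\tilde x)+O(r')$. □

**Theorem 2 (Global convergence).** *For every $\kappa$ there are $c,C_0>0$ with the following property. Consider the model (1), (2) on any connected graph, with any true configuration. If*
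$$\nu\le c\,m^{-1/4}T^{-3/2},$$
*then with probability at least $1-4^{-T}$ the cost $f$ has a unique global minimizer $x^{**}$ in $\mathcal X$, the iterates of Algorithm 1 converge to it, and*
$$f(x^{(k)})-f(x^{**})\le C_0\,4^{2T-k}\qquad\text{for all }k\ge T.$$

*Proof.* Write $\mathcal W=\mathcal W_1(\xi_1)$, $y=y_1$ and $\zeta=\zeta_1$.

*The iterates reach $\mathcal W$.* At $s=2^{-T}$, take $\chi=(0,\hat\theta-\theta^\circ)$. Since $s\bar\omega d\sqrt m\le1$, formula (5) gives
$$h(0,\hat\theta)-h(z_s)-J_{z_s}\chi=O(1),\qquad \|J_{z_s}\chi\|\le CE(\hat\theta-\theta^\circ)+C.$$
The least squares property of $\hat\theta$ gives $E(\hat\theta-\theta^\circ)\le\|\eta_1\|$, so $\chi$ is admissible. Since $r\ge c^{-2/3}$, the starting point lies in $\mathcal W_s(\chi)$.

Let $D$ denote doubling of the position coordinates. Then
$$h(Dx)=L_2h(x),\qquad Dz_s=z_{2s},\qquad J_{z_{2s}}D\xi_s=L_2J_{z_s}\xi_s.$$
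So $D\xi_s$ is admissible at scale $2s$. Step 1 multiplies the error in Lemma 5(b) by at most $2\kappa$, which leaves it below $r$. By induction, $x^{(T)}\in\mathcal W$. Lemma 5 with $\chi=\xi_1$ keeps all later iterates in $\mathcal W$.

*Every global minimizer lies in $\mathcal W$.* Minimizers exist, since (11) makes the sublevel sets of $f$ compact. Let $x^{**}$ be one, and put $\Gamma=h(x^{**})-h(z^\sharp)$ and $t=\|\Gamma\|$.

Lemma 1(b) gives $y-h(z^\sharp)=\zeta+O(B)$, so $z^\sharp\in\mathcal W$. The inequality $f(x^{**})\le f(z^\sharp)$ reads
$$t^2\le2\langle y-h(z^\sharp),\Gamma\rangle.$$
By Cauchy–Schwarz, $t\le Cc\psi\le\psi$. We may therefore use Lemma 4(b) for the tangent part of $\Gamma$ and Lemma 4(d) for its normal part. This gives
$$t^2\le CBt+Cc\,(t^2+\nu^{-2}).$$
Hence $t\le C\sqrt c/\nu=Cc^{1/6}r$, and $x^{**}\in\mathcal W$.

*The optimal residual is almost normal at nearby points.* Let $b=y-h(x^{**})$. Then $P_{x^{**}}b=0$ and $b=\zeta+O(r)$. We claim that
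$$\|P_xb\|\le Cc^{1/3}t\qquad\text{whenever }t:=\|h(x)-h(x^{**})\|\le2r.\tag{13}$$
Write $x=x^{**}\oplus v$ by Lemma 2(c), and put $x_\tau=x^{**}\oplus\tau v$ for $0\le\tau\le1$. By Lemmas 5(a) and 1(b), this path stays in $\mathcal U_1$, and $\|J_{x_\tau}v\|\le Ct$.

Let $\pi_\tau=P_{x_\tau}b=J_{x_\tau}v_\tau'$. Differentiate the identity $\langle J_{x_\tau}v',b-\pi_\tau\rangle=0$ for fixed $v'$, and then put $v'=v_\tau'$. The result is
$$\langle\pi_\tau,\dot\pi_\tau\rangle=\langle b,K_{x_\tau}(v,v_\tau')\rangle.$$
By Lemmas 4(c) and 1(e) and stiffness, the right side is at most $C(c+\nu r)\,t\,\|\pi_\tau\|$. Since $\pi_0=0$, integration gives $\|\pi_\tau\|\le Cc^{1/3}t$, which proves (13). It also follows that
$$f(x)-f(x^{**})=t^2-2\int_0^1\langle\pi_\tau,J_{x_\tau}v\rangle\,d\tau\le2t^2.\tag{14}$$

*The iteration contracts.* Let $x\in\mathcal W$, so that $t=\|h(x)-h(x^{**})\|\le2r$. By (13) and Lemma 2(c), the Gauss-Newton step $v$ at $x$ satisfies
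$$J_xv=P_xb+P_x(h(x^{**})-h(x))=h(x^{**})-h(x)+O(c^{1/3}t).$$
Lemma 1(b) then gives $h(x\oplus v)=h(x^{**})+O(c^{1/3}t)$. Applying (12) and (13) at $\tilde x=x\oplus v$, we obtain
$$\|h(x^+)-h(x^{**})\|\le Cc^{1/3}t\le t/2.$$
By Lemma 2(c), the iterates converge to $x^{**}$. This holds for every global minimizer, so the minimizer is unique. Finally, (14) bounds the cost gap by $8r^24^{T-k}$, and $8r^2=8c^{-4/3}\sqrt m\,T^3\le C_04^T$. □

The exponent has a simple interpretation. The model is nearly flat over a distance $1/\nu$ in measurement space, while the second-order effects of the noise can have size $\nu\sqrt m$. The two agree at $\nu=m^{-1/4}$. The next result shows that this limit applies to every efficient algorithm.

**Theorem 3 (Optimality of the exponent).** *Fix $\varepsilon>0$. Consider instances of the spherical model with $w=1$, $\bar\omega d\le m$, and*
$$\nu\le m^{-1/4+\varepsilon}$$
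*in the anchored frame. The measurements are drawn from (1) and rounded to multiples of $2^{-m}$. Suppose that a randomized polynomial-time algorithm, on every such instance, returns a configuration with $f(x)\le\min f+1$ with probability at least $1/2$ over the noise and its own randomness. Then NP = RP.*

*Proof.* See Appendix III. □

When $\bar\omega d\le m$, we have $T=O(\log m)$. Theorem 2 therefore reaches the same accuracy in $O(\log m)$ iterations whenever $\nu\le m^{-1/4-\varepsilon}$ and $m$ is large.

## IV. Relevance in Practical Applications

We now return to the spherical model and relate $\nu$ to the three factors of [1].

### A. Influence of measurement uncertainty

Increasing $w_\delta$ increases both the Fisher information and $w$, so it decreases $\nu$. Replacing $w_\Delta$ by $sw_\Delta$ with $s<1$ multiplies each $\sqrt{\operatorname{tr}\Sigma_i}$ by at most $1/s$, and multiplies $w$ by exactly $1/s$. So it cannot increase $\nu$.

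*Practical use.* The length $w=w_\delta/w_\Delta$ should be compared with the position uncertainty. It may be much smaller than the map.

### B. Influence of inter-nodal distances

For a given graph and frame, $\nu$ depends only on $w_\delta$ and $p^\circ/w$. Shrinking the map is therefore the same as lowering $w_\Delta$.

*Practical use.* Rescaling alone solves a different problem. Under (7), the rescaling can be undone at the cost of one iteration per factor of two.

### C. Influence of graph structure

Let $R$ be the largest effective resistance between the anchor and another node. Let $\beta_1=\|(A^\top)^\dagger\|\,\mathbf{dist}_{\text{out,max}}/w$ be the quantity in Condition 3.1 of [1], evaluated at the true displacements. Here $A$ is the reduced incidence matrix, and $\mathbf{dist}^2_{\text{out,max}}$ is the largest sum of squared lengths of the edges leaving a node other than the anchor.

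Put $q_i=e^{\iota\theta_i^\circ}a_i$. The inequality $|q_i|^2\le R\sum_{(j,l)}|q_l-q_j|^2$ and (5) give, in the anchored frame,
$$\nu\le\frac{\sqrt{2R\,(1+\beta_1^2)}}{w_\delta}.$$
The result in [1] requires $\beta_1<1$ however small the noise is. Theorem 2 allows any value of $\beta_1$ when the noise is small enough.

*Practical use.* In [1], a new edge improves connectivity but can worsen the distance factor. A new edge between existing poses adds Fisher information, so it never increases $\nu$. It can tighten (7) only by increasing $m$.

## V. Examples

Both examples are analytical. They use $w_\Delta=w_\delta=1/\sigma$.

**A large grid.** Consider an $N\times N$ grid with unit spacing and edges pointing right and up. Here $\beta_1$ is at least of order $N$, so the result in [1] does not apply for large $N$.

Take $\mu$ uniform, and put $q_i=e^{\iota\theta_i^\circ}a_i$ and $Q=\sigma^2\|J_{x^\circ}v\|^2$. Interpolate $q$ affinely on the two triangles of each cell. By (5), the symmetric part of its gradient has squared $L^2$ norm at most $CQ$. Korn's inequality on the square [19] then gives a real number $\bar u$ with
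$$\sum_{(i,j)}|q_j-q_i-\iota\bar u(p_j^\circ-p_i^\circ)|^2\le CQ.$$
Comparison with (5) gives $\sum_i(u_i-\bar u)^2\le CQ$. Since $\sum_iu_i=0$, we get $N^2\bar u^2\le CQ$, and hence $\sum|q_j-q_i|^2\le CQ$. Effective resistances in the grid are $O(\log N)$, so $\nu\le C\sigma\sqrt{\log N}$.

Theorem 2 thus applies when $\sigma$ is below a constant times $N^{-1/2}(\log N)^{-2}$. We do not claim that this is sharp for grids.

**A tripod on which the relaxation fails.** Place nodes 0 and 4 at the origin, and nodes $j=1,2,3$ at $Me^{2\pi\iota j/3}$, where $M=\sigma^{-2}$. Use the edges $(0,j)$ and $(j,4)$, with all true orientations zero. In the anchored frame, nodes 1, 2, 3 are measured directly, and node 4 is measured along three radial directions. Hence $\nu=O(\sigma)$, and Algorithm 1 succeeds with probability tending to one as $\sigma\to0$.

The relaxations in [4], [5] start from the chordal cost
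$$\sum_{(i,j)}|p_j-p_i-R_i\bar\Delta_{ij}|^2+|R_j-R_ie^{\iota\bar\delta_{ij}}|^2,\qquad |R_i|=1.$$
Any choice of vectors $p_i,R_i\in\mathbb C^2$ with $|R_i|=1$ gives a feasible point of these relaxations. We show that such a choice beats the planar optimum with probability at least $1/2-o(1)$. The mechanism is familiar from sensor network localization [20].

Put $q_j=\bar\Delta_{0j}$, $l_j=|\bar\Delta_{j4}|$ and $S=\sum_j(l_j-|q_j|)$. Then $S/\sigma$ tends in law to a centred Gaussian of variance 6. Fix $\Lambda$, and suppose that all noises are at most $\Lambda\sigma$ and that $S\ge\sigma/\Lambda$. The limiting probability of this event tends to $1/2$ as $\Lambda\to\infty$. Constants below may depend on $\Lambda$.

The anchored planar optimum has cost $O(\sigma^2)$, so $|p_4-q_j|=l_j+O(\sigma)$. Subtracting the squares of these equations gives $p_4=O(\sigma)$, and then $R_j=1+O(\sigma/M)$ for $j=1,2,3$. For any $p=O(\sigma)$, expansion gives $\sum_j(l_j-|p-q_j|)=S+o(\sigma)$. The planar translation cost is therefore at least $\sigma^2/C$.

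There is a point $p=O(\sigma)$ at which the three numbers $l_j^2-|p-q_j|^2$ have a common value $H$. The same expansion shows that $0<H=O(M\sigma)$. Set
$$p_j=(q_j,0),\qquad p_4=(p,\sqrt H),\qquad R_j=(p_4-p_j)/\bar\Delta_{j4},$$
and keep $R_0$ and $R_4$. The translation cost is now zero. Each $R_j$ has moved by $O(\sigma^{3/2})$, so the rotation cost has changed by $O(\sigma^{5/2})$. For small $\sigma$ the total cost is strictly smaller.

## VI. Conclusion

For planar pose graphs with unwrapped angles and Gaussian noise of bounded anisotropy, a small enough Cramér–Rao position uncertainty guarantees that Gauss-Newton continuation finds the global optimum with high probability. Unless NP = RP, the exponent in the condition is the best possible for any polynomial-time method that works on all graphs. We leave open explicit constants, the optimal logarithmic factor, unknown wraparounds and the three-dimensional case.

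## Appendix I

We prove Lemma 1. By (2), $\|\Omega_{ij}^{1/2}X\Omega_{ij}^{-1/2}\|\le\kappa\|X\|$ for any matrix $X$. We may therefore work on one edge and omit the factor $\Omega_{ij}^{1/2}$.

(a) By (5), the difference of the two blocks is
$$\Big(\big(e^{\iota(\theta_j-\theta_i)}-e^{\iota(\theta_j'-\theta_i')}\big)a_j-\iota u_i\big(\Delta_{ij}(x)-\Delta_{ij}(x')\big),\ 0\Big).$$
Its norm is at most $|v|\,\|g_{ij}(x)-g_{ij}(x')\|$.

(d) Define $U$ node by node and $G$ edge by edge:
$$U_{x,x'}:(a_i,u_i)\mapsto\big(e^{-\iota\theta_i}[e^{\iota\theta_i'}a_i+\iota u_i(p_i-p_i')],\ u_i\big),$$
$$G_{x,x'}:(\gamma,\delta)\mapsto\big(e^{-\iota\theta_i}[e^{\iota\theta_i'}\gamma+\iota\delta(p_j-p_j')],\ \delta\big).$$
Substitution in (5) gives $J_xU_{x,x'}=G_{x,x'}J_{x'}$. The norm bounds and the composition rules follow from the formulas, and the composition rules imply invertibility. Since $G_{x,x'}$ maps the range of $J_{x'}$ onto that of $J_x$, we have $\|P_x^\perp P_{x'}\|\le\|G_{x,x'}-I\|$. The same holds with $x$ and $x'$ exchanged. Finally, $P_x-P_{x'}=P_xP_{x'}^\perp-P_x^\perp P_{x'}$.

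(b) The identity $1+\iota u\varphi(u)=e^{\iota u}$ gives $U_{x\oplus\tau v,x}v=v$. Thus $J_{x\oplus\tau v}v=G_{x\oplus\tau v,x}J_xv$. Apply (d) and integrate over $\tau$.

(c) We have $|\varphi'|\le1/2$ everywhere and $|\varphi|\ge1/2$ on $[-1,1]$. So the equation $x'=x\oplus v$ has a solution with $|v|\le2|x-x'|$. If $\gamma$ is the translation component in (5), then
$$\Delta_{ij}(x')-\Delta_{ij}(x)=e^{-\iota u_i}\Big[\varphi(u_i)\gamma+\big(\varphi(u_j)-\varphi(u_i)\big)e^{\iota(\theta_j-\theta_i)}a_j\Big].$$
Hence $|\gamma|\le2|\Delta_{ij}(x')-\Delta_{ij}(x)|+|v|\,|u_j-u_i|$. The claim follows because $u_j-u_i$ is the orientation component of $g_{ij}(x')-g_{ij}(x)$.

(e) The form $K_x$ is the normal part of the second derivative of $h$, evaluated on the directions $(e^{\iota\theta_i}a_i,u_i)_i$ and $(e^{\iota\theta_i}a_i',u_i')_i$. It is therefore symmetric. Differentiating (5) gives
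$$K_x(v,v')=P_x^\perp S_x(v')J_xv,\qquad S_x(v'):(\gamma,\delta)\mapsto\big(\iota\delta e^{\iota(\theta_j-\theta_i)}a_j'-\iota u_i'\gamma,\ 0\big).\tag{15}$$
The map $S_x(v')$ is linear in $v'$ and has norm at most $C|v'|$. For later use, note also that $\|S_x(v')-S_{x'}(v')\|\le C|x-x'|\,|v'|$. □

## Appendix II

**Proof of Lemma 3.** Let $g$ be standard Gaussian. Since $z$ is stiff, every coordinate of $J_z^\dagger g$ has standard deviation at most $C\nu$. Hence $\mathbb E|J_z^\dagger g|\le C\nu\sqrt T$. By Theorem 1(i), for all $t',\varepsilon>0$,
$$\log\mathcal N(\{v:\|J_zv\|\le t'\},\varepsilon)\le C\nu^2t'^2\,T/\varepsilon^2.\tag{16}$$
By Lemma 2(a), the same bound holds for $\{u:\mu^\top u=0,\ E(u)\le t'\}$.

Using (11), partition $\mathcal K(z,t)$ into at most $\exp(C\nu^2t^2T)$ cells, in each of which every orientation varies by at most $1/8$. Every point of $\mathcal K(z,t)$ satisfies $E(p)\le\bar\omega d\sqrt m+2\psi$. By Lemma 2(a), each cell therefore has diameter at most $C2^T$.

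We now halve the diameters repeatedly. Take a cell of diameter at most $\ell$ and a point $x'$ in it. By Lemma 1(c), each point of the cell has the form $x'\oplus v$ with $|v|\le2\ell$ and $\|J_{x'}v\|\le C(1+\ell)t$. The point $x'$ need not be stiff. However, Lemma 1(a) transfers the bound to $z$:
$$\|J_zv\|\le\|J_{x'}v\|+C\ell t\le C(1+\ell)t.$$
For two points of the cell, the bound on the orientations and $|\varphi'|\le1/2$ give
$$|x'\oplus v-x'\oplus v'|\le|v-v'|+\ell/8.$$
Cover the increments by balls of radius $\ell/8$, using (16). This splits the cell into at most $\exp(C\nu^2t^2T(1+\ell^{-2}))$ cells of diameter at most $\ell/2$. Summing the exponents over dyadic $\ell$ from $C2^T$ down to $\varepsilon$ proves the lemma. □

**Proof of Lemma 4.** We first record a consequence of Theorem 1(ii). Let $\mathcal S$ lie in a normed space of dimension at most $6m$. Suppose that, for some $H\ge1$,
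$$\log\mathcal N(\mathcal S,\varepsilon)\le CH^2T(T+\varepsilon^{-2})\qquad(0<\varepsilon\le1).$$
Let $\Phi:\mathcal S\to\mathbb R^{3m}$ be $M$-Lipschitz and bounded by $M$. If $g$ is centred Gaussian with covariance at most $\kappa^2I$, then with probability at least $1-e^{-10T}$,
$$\sup_{\mathcal S}|\langle g,\Phi\rangle|\le CMHT^{3/2}.\tag{17}$$
To see this, split the integral of $\sqrt{\log\mathcal N(\mathcal S,\varepsilon)}$ at $1/m$. The part over $[1/m,1]$ is at most $CH(T+\sqrt T\log m)$. On $[0,1/m]$, refine a cover by unit balls using the volume bound. This gives $\log\mathcal N\le CH^2T^2+Cm\log(3/\varepsilon)$, and a contribution of at most $CHT$.

Fix $s$, and abbreviate $z=z_s$, $J=J_z$ and $\zeta=\zeta_s$.

(a) Gaussian concentration gives $\|\eta_s\|\le C\sqrt{mT}$. The coordinates of $\xi_s$ have standard deviation at most $C\nu$ by stiffness. So do those of $\hat\theta-\theta^\circ$, by Lemma 2(a), because the orientation noises multiplied by $\omega_{ij}$ are independent with variance at most one. Gaussian tail bounds and (9) finish the proof.

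(b) Let $\mathcal S=\mathcal U_s\times\{v:\|Jv\|\le1\}$, and put
$$\Phi(x,v)=P_z^\perp G_{x,z}Jv=P_z^\perp(J_x-J)U_{x,z}v.$$
The first expression shows that $\Phi$ is bounded by $C$ and is $C$-Lipschitz in $x$. The second, with Lemma 1(a), shows that it is $C\psi$-Lipschitz in $v$.

Give the product space the norm $|x|+\psi|v|$. By Lemma 3 and (16), inequality (17) applies with $M=C$ and $H=\nu\psi=m^{1/4}$. Thus $|\langle\zeta,J_xU_{x,z}v\rangle|\le CB\|Jv\|$. Since $U_{x,z}$ is onto and $\|J_xU_{x,z}v\|\ge\frac12\|Jv\|$, part (b) follows.

(c) On the same set, put
$$\Phi(x,v)=K_x(U_{x,z}v,U_{x,z}v)=P_x^\perp S_x(U_{x,z}v)\,G_{x,z}Jv.$$
Here $|v|\le C\nu$. By Lemma 1(d) and the bounds following (15), $\Phi$ is bounded by $C\nu$ and is $C\nu$-Lipschitz in $x$. Symmetry gives
$$\Phi(x,v)-\Phi(x,v')=K_x\big(U_{x,z}(v+v'),\,U_{x,z}(v-v')\big)=O(|v-v'|).$$
Use the norm $|x|+|v|/\nu$. Then (17) applies with $M=C\nu$ and $H=m^{1/4}$, and its right side is $C\nu B=Cc$. Polarization gives (c).

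(d) At $s=1$ the noise is standard Gaussian, so $\xi_1$ and $\zeta_1$ are independent. Condition on $\xi_1$. We may assume $|\xi_1|\le C\nu\sqrt T$ and $\|J\xi_1\|\le Cc\psi$, since otherwise (a) has already failed. Then $z^\sharp$ is a fixed point that satisfies the hypotheses of Lemma 3.

For $1/\nu\le t\le\psi$, define $\Phi(x)=P_{z^\sharp}^\perp(h(x)-h(z^\sharp))$ on $\mathcal K(z^\sharp,t)$. It is bounded by $t$. If $|x-x'|\le1$, write $x'=x\oplus v$ by Lemma 1(c), so that $\|J_xv\|\le Ct$. Lemma 1(a) and (b) give
$$h(x')-h(x)=J_{z^\sharp}v+O(t\,|x-x'|).$$
The projector removes the first term. Pairs with $|x-x'|>1$ are covered by boundedness. Hence $\Phi$ is $Ct$-Lipschitz.

Inequality (17), with $H=\nu t$, gives $\sup|\langle\zeta_1,\Phi\rangle|\le C\nu T^{3/2}t^2\le Cct^2$. Applying this to the radii $t=\min(\psi,2^k/\nu)$, $k=0,\dots,T$, proves (d).

In total we have used at most $5T+6$ events, each failing with probability at most $e^{-10T}$. The sum of these probabilities is less than $4^{-T}$. □

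## Appendix III

We prove Theorem 3 by reduction from 3-colourability. Let $\mathcal H$ be a connected graph on $N$ vertices, with $N$ large. Fix an integer $K\ge5$ with $4K\varepsilon>6$, and put
$$M=N^4,\qquad\sigma=N^{-K},\qquad\ell=23\sqrt3\,M\sigma^{-2},\qquad k=\lceil\ell^2\rceil.$$
We construct an instance with $w_\Delta=w_\delta=1/\sigma$ and all true orientations zero. We work in the anchored frame with the cost $F=\sigma^2f$. Constants may depend on $K$.

**A biased node.** Place a node $A$ at the origin. A *strut* consists of two new nodes, $j$ at $-1-\iota$ and $j'$ at $-\iota$, with edges $(0,j)$, $(j,j')$ and $(A,j')$. Include $k$ struts, and $k$ further copies with all positions negated.

Let $(\alpha_l,b_l)\in\mathbb C\times\mathbb R$, $l=0,1,2$, be the noises on the three edges of a strut, and collect them in $\epsilon$. Eliminate $p_j$, $p_{j'}$ and $\theta_{j'}$, and write $\theta=\theta_j$. The smallest cost of the strut, for a given pose $x_A$, is
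$$\Psi(x_A,\epsilon)=\min_\theta\Big\{\tfrac13|Z|^2+(\theta-b_0)^2+\tfrac12(\theta-\theta_A+b_1-b_2)^2\Big\},$$
where
$$Z=e^{\iota\theta}(1+\alpha_1)-e^{\iota\theta_A}(\alpha_2-\iota)-1-\iota+\alpha_0-p_A.$$
The expression in braces is everywhere at least $(\theta^2+\|x_A\|^2)/C-C\|\epsilon\|^2$. For small $(x_A,\epsilon)$, the minimizing $\theta$ is therefore small. By the implicit function theorem it is unique and analytic, and $\Psi$ is analytic as well.

The Hessian of $\Psi(\cdot,0)$ at zero is positive definite. At $p_A=0$, the quadratic part of $\Psi(\cdot,0)$ is
$$\min_\theta\Big\{\tfrac13(\theta^2+\theta_A^2)+\theta^2+\tfrac12(\theta-\theta_A)^2\Big\}=\tfrac{23}{33}\,\theta_A^2.$$

At $x_A=0$, the envelope theorem gives
$$\partial_{\theta_A}\Psi=-\tfrac23\operatorname{Re}Z-\tfrac23\operatorname{Re}(\iota\alpha_2\bar Z)-(\theta+b_1-b_2).$$
The reflection $(\alpha,b)\mapsto(\bar\alpha,-b)$ preserves the law of the noise and sends $(\theta,Z)$ to $(-\theta,\bar Z)$. The last two terms are odd under it, so their Taylor polynomials have mean zero. For the first term, expansion gives
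$$\theta=\tfrac6{11}\Big[b_0-\tfrac12(b_1-b_2)-\tfrac13\operatorname{Im}(\alpha_0+\alpha_1-\alpha_2)\Big]+O(\|\epsilon\|^2),$$
$$\operatorname{Re}Z=\operatorname{Re}(\alpha_0+\alpha_1-\alpha_2)-\tfrac12\theta^2-\theta\operatorname{Im}\alpha_1+O(\|\epsilon\|^3).$$
The linear part of $\theta$ has variance $\frac6{11}\sigma^2$, and its covariance with $\operatorname{Im}\alpha_1$ is $-\frac2{11}\sigma^2$. The second-order Taylor polynomial of $\operatorname{Re}Z$ thus has mean $-\frac1{11}\sigma^2$, and that of $\partial_{\theta_A}\Psi$ has mean $\frac2{33}\sigma^2$.

A negated strut has the same cost function with $p_A$ replaced by $-p_A$ and noise of the same law. Averaging the two types cancels both the mean gradient in $p_A$ and the mixed $(p_A,\theta_A)$ block of the noiseless Hessian.

Let $\bar\Psi(x_A)$ be the average cost of the $2k$ struts. With probability at least $0.9$, all noise coordinates in the instance are at most $\sigma\log m$, and the averaged Taylor polynomials of the gradient are within $O(\sigma/\sqrt k)=O(\sigma^3)$ of their means. The latter follows from Chebyshev's inequality. The rounding of the measurements is absorbed in these errors. On this event,
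$$\nabla\bar\Psi(0)=\big(0,\tfrac2{33}\sigma^2\big)+O(\sigma^3\log^3m).$$
Near zero, the Hessian of $\bar\Psi$ differs from its noiseless value at zero by $O(\|x_A\|+\sigma\log m)$. Hence $\bar\Psi$ has a minimizer $x_A^\bullet$ such that, for all $x_A$,
$$x_A^\bullet=\Big(0,-\frac{\sigma^2}{23}\Big)+O(\sigma^3\log^3m),\qquad \bar\Psi(x_A)-\bar\Psi(x_A^\bullet)\ge\frac{\|x_A-x_A^\bullet\|^2}{C}.\tag{18}$$
The inequality follows from strong convexity on a fixed small ball, and from the global lower bound on $\Psi$ outside that ball.

**The linkage.** Put $q=-\iota\ell-\sqrt3M$. For each vertex $v$ of $\mathcal H$, add a node $L_v$ at $q$ with an edge $(0,L_v)$, and a node $R_v$ at $-\iota\ell$ with an edge $(A,R_v)$. When $x_A=x_A^\bullet$, the second edge predicts that $R_v$ is at
$$p_A^\bullet+e^{\iota\theta_A^\bullet}\big(-\iota\ell+O(\sigma\log m)\big)=q+O(1).\tag{19}$$
Thus the bias of $A$ moves the nodes $R_v$ onto the nodes $L_v$.

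A *link* with arms $(\lambda,\lambda')$ between $L_v$ and $R_{v'}$ consists of two new nodes, $j$ at $q+\lambda M$ and $j'$ at $-\iota\ell+\lambda'M$. Its edges are $(L_v,j)$, $(j,j')$ and $(R_{v'},j')$. Write $X_v=e^{\iota\theta_{L_v}}$ and $Y_v=e^{\iota\theta_{R_v}}$. If $L_v$ and $R_{v'}$ are both at $q$, the noiseless translation residuals of the link can vanish exactly when
$$|\lambda X_v-\lambda'Y_{v'}|=\sqrt3+\lambda'-\lambda.\tag{20}$$
We add two kinds of links.

- For each vertex $v$, link $L_v$ to $R_v$ with arms $(\sqrt3,\sqrt3/2)$. Since $|2X_v-Y_v|^2=1+2|X_v-Y_v|^2$, equation (20) says that $X_v=Y_v$.
- For each edge $vv'$ of $\mathcal H$, link $L_v$ to $R_{v'}$ with arms $(1,1)$. Equation (20) says that $Y_{v'}/X_v=e^{\pm2\pi\iota/3}$.

The linkage has $O(N^2)$ edges, including the edges $(0,L_v)$ and $(A,R_v)$.

**The parameters.** We have $m=6k+O(N^2)$, so $N^{4K}\le m\le CM^2\sigma^{-4}$. Also $\bar\omega d\le C\ell/\sigma\le m$.

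If $\|J_{x^\circ}v\|\le1$, every unweighted block in (5) has norm at most $\sigma$. Every node is joined to the anchor by a path of at most four edges, each of which either leaves node 0 or has length $O(M)$. For $R_v$, use the path through $L_v$ and their link. Since $u_0=0$, summing along these paths gives $|u_i|\le4\sigma$ and $|a_i|\le CM\sigma$. Therefore
$$\nu\,m^{1/4}\le CM^{3/2}=CN^6\le m^\varepsilon,$$
and the instance belongs to the class in Theorem 3.

**Decoding.** Suppose that $\mathcal H$ is 3-colourable. Put $x_A=x_A^\bullet$, optimize the struts, and place all $L_v$ and $R_v$ at $q$. Let $X_v=Y_v$ be the cube root of unity given by the colour of $v$, and close the links using orientations in $[-\pi,\pi]$. By (19), each linkage edge costs $O(1)$. Hence
$$\min F\le2k\,\bar\Psi(x_A^\bullet)+CN^2.$$

Now take any $x$ with $f(x)\le\min f+1$. By (18), all its linkage residuals are $O(N)$, and $\|x_A-x_A^\bullet\|\le CN/\ell$. By (19), all $L_v$ and $R_v$ are within $O(N)$ of $q$. So every equation (20) holds up to an error $O(N/M)=O(N^{-3})$.

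It follows that $|X_v-Y_v|=O(N^{-3/2})$, and then that $X_{v'}/X_v$ is within $O(N^{-3/2})$ of $e^{\pm2\pi\iota/3}$ on every edge of $\mathcal H$. Fix a vertex $v_0$. Multiplying along paths shows that each $X_v/X_{v_0}$ is within $O(N^{-1/2})$ of a cube root of unity. Rounding to the nearest root gives a proper 3-colouring.

The instance has size polynomial in $N$. Its rounded measurements can be sampled in polynomial time with negligible error in distribution. We run the assumed algorithm, round its output, and accept only if the resulting colouring is proper. A 3-colourable graph is accepted with probability at least $0.4-o(1)$, and no other graph is ever accepted. Thus 3-colourability is in RP, and NP = RP. □
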